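# Smooth Convex–Concave Saddle-Point Problems in $L_p$, $p>2$, Have Complexity Exponent Below Four and Above One

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the variational inequality associated with a convex–concave function that has a Lipschitz gradient on $L_p\times L_p$, $2\le p<\infty$, over closed convex subsets of the unit ball. The extragradient method reaches duality gap $\varepsilon$ after $O(\varepsilon^{-p/2})$ gradient evaluations. We give a method whose exponent is less than $4$ for every $p$. On the $n$-dimensional cube it uses $\varepsilon^{-4}\operatorname{polylog}(n/\varepsilon)$ evaluations. The proof rests on a square-function inequality of Grothendieck type for gradients of convex–concave functions. We also prove that, in high dimension, deterministic methods need $\varepsilon^{-2p/(p+2)}$ evaluations up to logarithms, so the Hilbert space rate fails for every $p>2$. These two exponents do not match. For the deterministic minimization of the primal function from best responses on a cube of large polynomial dimension, we find the exact exponent, which is $3$.

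## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space, and let $A$ map $C$ into the dual space. The variational inequality problem asks for $z\in C$ such that $\langle Az,z'-z\rangle\ge0$ for all $z'\in C$. Its basic example is the saddle-point problem

$$\min_{x\in X}\max_{y\in Y}f(x,y),\tag{1}$$

where $f$ is convex in $x$ and concave in $y$, $C=X\times Y$, and $A=(\nabla_xf,-\nabla_yf)$. We write

$$\varphi(x)=\max_{y\in Y}f(x,y),\qquad \operatorname{Gap}(x,y)=\varphi(x)-\min_{x'\in X}f(x',y).$$

The standard method for (1) is Korpelevich's extragradient method [2]. Nemirovski [3] formulated it with a Bregman distance $D$.

> **Algorithm 1: Extragradient (Mirror-Prox) Method**
>
> $$w_t=\arg\min_{z\in C}\{\tau\langle Az_t,z\rangle+D(z,z_t)\},\qquad z_{t+1}=\arg\min_{z\in C}\{\tau\langle Aw_t,z\rangle+D(z,z_t)\}.$$

Suppose that $A$ is Lipschitz and $C$ is bounded. In a 2-uniformly convex space, the average of the $w_t$ has gap $\varepsilon$ after $O(1/\varepsilon)$ steps. This is optimal in Hilbert space [4].

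Much work has gone into extending such methods to $p$-uniformly convex spaces, whose model is $L_p$ with $p>2$. The paper [1], our starting point, proposes an inertial subgradient extragradient method under the hypothesis $\|Az-Az'\|\le L\|z-z'\|^{p-1}$. For $p>2$, subdividing a segment shows that this hypothesis makes $A$ constant.

For an ordinary Lipschitz operator, the usual analysis of Algorithm 1 with the Bregman distance of $\|\cdot\|^p$ gives $O(\varepsilon^{-p/2})$ steps; see [5] for related $\ell_p$ estimates. The exponent is unbounded in $p$. On the cube $[-1,1]^n$, the Euclidean distance gives $O(n/\varepsilon)$ steps. Sherman [6] removed this dependence on $n$ for bilinear games between a cube and a simplex. Smooth convex minimization has no such difficulty, since its exponent is $p/(p+2)<1$ [7,8]. Recent bounds for variational inequalities, such as [9,10], measure smoothness in the Euclidean norm.

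These results leave two questions. Must the exponent for (1) grow with $p$? Can the Hilbert rate be recovered? We answer both in the negative. The table lists the numbers of oracle calls that we prove, omitting logarithmic factors and constants that depend on $p$.

| Setting | Necessary | Sufficient |
|---|---|---|
| $L_p$, gradients | $\varepsilon^{-2p/(p+2)}$ | $\varepsilon^{-\kappa(p)}$ |
| Cube, gradients | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |
| Cube, minimizing $\varphi$ from best responses | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |

Here

$$\kappa(p)=4-\frac{9p+14}{(p+2)^2}.$$

The function $f$ is assumed smooth and convex–concave on the whole space, and only oracle calls are counted. The lower bounds concern deterministic methods in dimension at least a fixed power of $1/\varepsilon$.

## 2. Preliminaries

In Sections 2 and 3, $E=L_p$ over an arbitrary measure space, $2\le p<\infty$, and $1/p+1/q=1$. The letters $c_0$ and $C_0$ denote positive absolute constants that may change from line to line. We use the convention $0^0=1$.

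For a finite family $(a_t)$ in $L_s$, its square-function norm is

$$[a_t]_s=\Big\|\Big(\sum_t|a_t|^2\Big)^{1/2}\Big\|_s .$$

The norms $[\cdot]_p$ and $[\cdot]_q$ are dual. If $\gamma_t$ are independent standard Gaussian variables, then Fubini's theorem and $\|\gamma_1\|_{L_p}^2\le p$ give

$$\mathbb E\Big\|\sum_t\gamma_ta_t\Big\|_p^2\le p\,[a_t]_p^2 .\tag{2}$$

**Definition 1.** A *gradient evaluation* at $(x,y)$ returns $f(x,y)$ and $\nabla f(x,y)$. A *best response* at $x$ returns some $y\in Y$ maximizing $f(x,\cdot)$, together with $f(x,y)$ and $\nabla_xf(x,y)$. A *method* knows $X$ and $Y$ and learns about $f$ only through the specified oracle. All other computations, including the exact solution of explicitly given convex problems, are free.

**Lemma 1.** *Let $Z\subset E$ be convex, and let $J(x)=J_0(x)+\int(\beta|x|^p+\omega x^2)$, where $J_0$ is convex, $\beta\ge0$ is a constant and $\omega\ge0$ is a weight. If $a,b\in Z$ and $J(a)\le\inf_ZJ+\delta$, then*

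$$J(b)\ge\inf_ZJ-\delta+2\int\Big(\beta\Big|\frac{b-a}2\Big|^p+\omega\Big|\frac{b-a}2\Big|^2\Big).$$

**Proof.** By Clarkson's inequality, $J(a)+J(b)-2J(\frac{a+b}2)$ is at least the last term. Also $J(\frac{a+b}2)\ge\inf_ZJ$. □

The next lemma is the estimate-sequence form of the accelerated method of Nemirovski and Nesterov [7], with inexact steps.

**Lemma 2.** *Let $Z$ be a nonempty closed convex subset of the unit ball, and let $\Phi$ be convex on $Z$. Fix $M>0$ and an integer $K\ge1$, and put $r=K^{-1-1/p}$. Suppose that, given $c\in Z$, a procedure returns $c^+\in Z$ and a continuous convex function $\ell\le\Phi$ on $Z$ such that*

$$\Phi(c^+)\le\ell(x)+M(\|x-c\|^2+r^2)\qquad(x\in Z).\tag{3}$$

*Then $K$ calls produce $x_K\in Z$ and a convex combination $\bar\ell$ of the returned functions such that*

$$\Phi(x_K)\le\min_Z\bar\ell+33MK^{-1-2/p}.$$

**Proof.** Let $a_k=2k-1$ and $\beta=16MK^{1-2/p}$. Let $v_k$ minimize $\beta\|x\|^p+\sum_{i\le k}a_i\ell_i(x)$ on $Z$, with minimum value $m_k$. Starting from any $x_0\in Z$, call the procedure at

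$$c_k=\frac{(k-1)^2x_{k-1}+a_kv_{k-1}}{k^2}$$

to obtain $x_k=c_k^+$ and $\ell_k$.

Put $s=\|v_k-v_{k-1}\|/2$. Lemma 1 gives $m_k\ge m_{k-1}+\beta s^p+a_k\ell_k(v_k)$. Applying (3) at $((k-1)^2x_{k-1}+a_kv_k)/k^2$ gives

$$k^2\Phi(x_k)\le(k-1)^2\Phi(x_{k-1})+a_k\ell_k(v_k)+16Ms^2+MK^{-2/p}.$$

Since $s^2\le K^{-2/p}+K^{1-2/p}s^p$, the quantity $k^2\Phi(x_k)-m_k$ increases by at most $17MK^{-2/p}$ per step. Finally, $m_0\ge0$ and $m_K\le K^2\min_Z\bar\ell+\beta$, where $\bar\ell=K^{-2}\sum a_i\ell_i$. □

The following rule combines optimistic online learning [11] with adaptive diagonal weights [12]. Let $Z$ be a nonempty closed convex subset of the ball with center $c$ and radius $h$, and let $G>0$. Given $g_0,g_1,\dots\in L_q$, put

$$d_t=\frac{g_t-g_{t-1}}G,\qquad\sigma_t=\sum_{s=1}^td_s^2,\qquad\xi=\frac{x-c}h,$$

and define

$$x_t=\arg\min_{x\in Z}\Big\{\frac1G\Big\langle g_{t-1}+\sum_{s=1}^{t-1}g_s,\xi\Big\rangle+\int\big(|\xi|^p+\sigma_{t-1}^{1-q/2}\xi^2\big)\Big\}.\tag{4}$$

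Thus $x_t$ depends only on $g_0,\dots,g_{t-1}$.

**Lemma 3.** *Let $S=[g_t-g_{t-1}]_q$, taken over $1\le t\le T$. Then*

$$\sum_{t=1}^T\langle g_t,x_t-x\rangle\le8h\,(G+S^2/G)\qquad(x\in Z).$$

**Proof.** By scaling, assume $c=0$ and $h=G=1$. Let $Q_t$ be the integral in (4), and put $J_t=\langle\sum_{s=1}^tg_s,\cdot\rangle+Q_t$ and $J_0=0$. The point $x_t$ minimizes $J_t-\langle d_t,\cdot\rangle$. Lemma 1 and pointwise optimization therefore give

$$J_t(x_t)-\min_ZJ_t\le2\int\min\{|d_t|^q,\ d_t^2\sigma_{t-1}^{q/2-1}\}\le2\sqrt2\int d_t^2\sigma_t^{q/2-1},$$

where the integrands are zero when $d_t=0$. The right sides sum to at most $6S^q$.

Since $Q_t$ increases with $t$, we have $J_t(x_t)\ge\min_ZJ_{t-1}+\langle g_t,x_t\rangle$. Hölder's inequality gives $Q_T(x)\le1+S^{2-q}$. Summing over $t$ bounds the left side in the lemma by $1+S^{2-q}+6S^q\le8(1+S^2)$. □

## 3. Main Results

We work under the following conditions. Other radii and Lipschitz constants reduce to these by scaling.

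**Assumption 1.**

- **(C1)** $X$ and $Y$ are nonempty closed convex subsets of the unit ball of $E$.
- **(C2)** $f:E\times E\to\mathbb R$ is differentiable, convex in $x$ and concave in $y$.
- **(C3)** For all $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ differs at these two points by at most $\|x-x'\|+\|y-y'\|$ in the dual norm.

The method repeatedly solves a local game in which $x$ stays in a small ball while $y$ ranges over all of $Y$.

> **Algorithm 2: Local Step**
>
> **Initialization:** Given $c\in X$, $h>0$ and an integer $T\ge1$, set
> $$Z=\{x\in X:\|x-c\|\le h\},\quad G=1200phT,\quad\delta=\frac{64p^3}{T^2},\quad B=4\sqrt p .$$
> Choose $y_0\in Y$ and evaluate $g_0=\nabla_xf(c,y_0)$.
>
> **Iterative Steps:** For $t=1,\dots,T$:
>
> **(Step 1)** Compute $x_t$ from (4).
>
> **(Step 2)** With $s_k=\sum_{j=2}^k|y_j-y_{j-1}|^2$, let
> $$R_t(y)=T\delta\int\big(|y|^p+B^{-p}s_{t-1}^{p/2-1}y^2\big).$$
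> Find $y_t\in Y$ and an affine function $U_t\ge f(x_t,\cdot)$ such that
> $$f(x_t,y_t)+\sum_{j<t}U_j(y_t)-R_t(y_t)\ \ge\ \max_Y\Big(\sum_{j\le t}U_j-R_t\Big)-\delta.\tag{5}$$
>
> **(Step 3)** Evaluate $g_t=\nabla_xf(x_t,y_t)$.
>
> **Output:** With $\bar x,\bar y$ the averages over $1\le t\le T$, return $\bar x$ and
> $$\ell(x)=f(c,\bar y)+\langle\nabla_xf(c,\bar y),x-c\rangle .$$

Note that $\ell\le f(\cdot,\bar y)\le\varphi$.

Step 2 is carried out by Lemma 2, applied to $\Phi=-f(x_t,\cdot)-\sum_{j<t}U_j+R_t$ on $Y$. At a center $c'$, linearize $f(x_t,\cdot)$ to obtain a minorant of $\Phi$, and minimize this minorant plus $\frac12\|y-c'\|^2$. By (C3), this satisfies (3) with $M=\frac12$. Taking $U_t$ to be the resulting average of linearizations, we obtain (5) after

$$\big\lceil(17/\delta)^{p/(p+2)}\big\rceil\tag{6}$$

gradient evaluations.

The next lemma is the central estimate. Bounded linear operators between Banach lattices are bounded for square-function norms, by the Grothendieck–Krivine inequality [13]. Lipschitz maps are not. For gradients of convex–concave functions, we bound the defect by the amount gained from averaging the points $y_t$.

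**Lemma 4.** *Assume (C2) and (C3). Let $c$ and $x_t,y_t$ $(1\le t\le T)$ be arbitrary points of $E$, and let $\bar y$ be the average of the $y_t$. Put*

$$g_t=\nabla_xf(x_t,y_t),\qquad\ell_t(x)=f(x_t,y_t)+\langle g_t,x-x_t\rangle,\qquad\Delta=f(c,\bar y)-\frac1T\sum_t\ell_t(c).$$

*Then $\Delta\ge0$ and $\|\nabla_xf(c,\bar y)-\frac1T\sum g_t\|_q^2\le2\Delta$. Moreover, with square functions taken over $2\le t\le T$,*

$$[g_t-g_{t-1}]_q\le2p\,[y_t-y_{t-1}]_p+5T\sqrt{p\Delta}.\tag{7}$$

**Proof.** Put $b(y)=\nabla_xf(c,y)$. For a probability vector $\theta$, write $y_\theta=\sum\theta_ty_t$ and $g_\theta=\sum\theta_tg_t$. By (C2), the function

$$x\mapsto f(x,y_\theta)-\sum_t\theta_t\ell_t(x)$$

is nonnegative on $E$, and by (C3) its gradient is 1-Lipschitz. Let $\Delta(\theta)$ be its value at $c$. A steepest descent step from $c$ lowers it by at least half the squared norm of its gradient. Hence

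$$\|b(y_\theta)-g_\theta\|_q^2\le2\Delta(\theta).\tag{8}$$

Uniform weights give the first two assertions.

Now let $\gamma_2,\dots,\gamma_T$ be independent standard Gaussians, let $e_t$ be the coordinate vectors of $\mathbb R^T$, and take

$$\theta=\frac1T(1,\dots,1)+\frac1{2T}\sum_{t\ge2}(\sin\gamma_t)(e_t-e_{t-1}).$$

This is a probability vector with uniform mean. Since $\Delta(\theta)$ is concave in $\theta$, we have $\mathbb E\Delta(\theta)\le\Delta$.

Fix $(\zeta_t)$ with $[\zeta_t]_p\le1$, and put $W=\sum\gamma_t\zeta_t$. Because $\mathbb E\gamma_t\sin\gamma_t=e^{-1/2}$,

$$\mathbb E\langle g_\theta,W\rangle=\frac{e^{-1/2}}{2T}\sum_t\langle g_t-g_{t-1},\zeta_t\rangle .\tag{9}$$

By (2), (8) and the Cauchy–Schwarz inequality,

$$\mathbb E\langle g_\theta-b(y_\theta),W\rangle\le\sqrt{2p\Delta}.\tag{10}$$

The map $\Theta(\gamma)=(\langle b(y_\theta),\zeta_t\rangle)_{t\ge2}$ is Lipschitz on $\mathbb R^{T-1}$. Gaussian integration by parts gives $\mathbb E\langle b(y_\theta),W\rangle=\mathbb E\operatorname{div}\Theta$. Since $b$ is 1-Lipschitz, at every point of differentiability and for every $\gamma'$,

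$$\langle D\Theta(\gamma)\gamma',\gamma'\rangle\le\frac1{2T}\Big\|\sum_t\gamma'_t(\cos\gamma_t)(y_t-y_{t-1})\Big\|\,\Big\|\sum_t\gamma_t'\zeta_t\Big\|.$$

Averaging over a standard Gaussian vector $\gamma'$ and using (2), we obtain

$$\operatorname{div}\Theta\le\frac p{2T}[y_t-y_{t-1}]_p .$$

Combine this with (9) and (10), and take the supremum over $(\zeta_t)$. Since $e^{1/2}<2$ and $2\sqrt{2e}<5$, inequality (7) follows. □

From now on, $V=[y_t-y_{t-1}]_p$, taken over $2\le t\le T$.

**Lemma 5.** *Let Assumption 1 hold. Run Algorithm 2, allowing Step 2 to be replaced by any choice of $y_t\in Y$. Then*

$$\frac1T\sum_tf(x_t,y_t)\le\ell(x)+10^4ph^2+\frac{1+pV^2}{T^2}\qquad(x\in Z).$$

**Proof.** We have $\|g_1-g_0\|_q\le4$. By (7), the quantity $S$ of Lemma 3 satisfies

$$S^2\le48+12p^2V^2+75pT^2\Delta .$$

With $G=1200phT$, Lemma 3 gives

$$\frac1T\sum_t\big(f(x_t,y_t)-\ell_t(x)\big)\le9600ph^2+\frac{1+pV^2}{T^2}+\frac\Delta2 .$$

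On the other hand, Lemma 4 shows that for $x\in Z$,

$$\ell(x)-\frac1T\sum_t\ell_t(x)\ge\Delta-h\sqrt{2\Delta}\ge\frac\Delta2-h^2 .$$

Subtracting cancels $\Delta$. □

Step 2 is designed to cancel the remaining term $V^2$.

**Lemma 6.** *Under Assumption 1, Algorithm 2 satisfies*

$$\varphi(\bar x)\le\frac1T\sum_tf(x_t,y_t)+\frac{256p^3-pV^2}{T^2}.$$

**Proof.** Write $D_t=|y_t-y_{t-1}|$ for $t\ge2$. We first show that, pointwise,

$$\sum_{t\ge2}\big((B/2)^pD_t^p+s_{t-2}^{p/2-1}D_t^2\big)\ge\frac1p\,s_T^{p/2}.\tag{11}$$

Let $\mu=\max_tD_t^2$. If $\mu\ge s_T/(4p)$, then $(B/2)^p\mu^{p/2}\ge s_T^{p/2}$. Otherwise, use $s_{t-2}\ge\tau-2\mu$ for $\tau\in[s_{t-1},s_t]$. This gives

$$\sum_{t\ge2}s_{t-2}^{p/2-1}D_t^2\ge\int_{2\mu}^{s_T}(\tau-2\mu)^{p/2-1}d\tau\ge\frac2p\Big(1-\frac1{2p}\Big)^{p/2}s_T^{p/2}\ge\frac1p\,s_T^{p/2}.$$

Let $H_t=\sum_{j\le t}U_j-R_t$ and $H_t^*=\max_YH_t$. By (5), $H_t(y_t)\ge H_t^*-\delta$ and $H_1^*\le f(x_1,y_1)+\delta$. For $t\ge2$, we use (5), then $R_t\ge R_{t-1}$, and then Lemma 1 for $-H_{t-1}$:

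$$\begin{aligned}H_t^*&\le f(x_t,y_t)+H_{t-1}(y_t)+\delta\\&\le f(x_t,y_t)+H^*_{t-1}+2\delta-\frac{T\delta}{2B^p}\int\big((B/2)^pD_t^p+s_{t-2}^{p/2-1}D_t^2\big).\end{aligned}$$

For $y\in Y$, convexity in $x$ and Hölder's inequality give

$$Tf(\bar x,y)\le\sum_tU_t(y)\le H_T^*+T\delta(1+B^{-p}V^{p-2}).$$

Put $\tau=V/B$. Summing the recursion and using (11), we find

$$\varphi(\bar x)-\frac1T\sum_tf(x_t,y_t)\le\delta\Big(3+\frac{\tau^{p-2}}{16p}-\frac{\tau^p}{2p}\Big)\le\delta\Big(4-\frac{\tau^2}{4p}\Big).$$

The last step uses $\tau^{p-2}\le1+\tau^p$ and $\tau^p\ge\tau^2-1$. Substituting $\delta=64p^3/T^2$ and $\tau^2=V^2/(16p)$ finishes the proof. □

**Theorem 1.** *Let $E=L_p$ with $2\le p<\infty$, let Assumption 1 hold, and let $0<\varepsilon\le1$. A deterministic method finds $(x,y)\in X\times Y$ with $\operatorname{Gap}(x,y)\le\varepsilon$ using at most*

$$C_0\,p\,(p/\varepsilon)^{\kappa(p)}\log(p/\varepsilon)$$

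*gradient evaluations, where $\kappa(p)=4-(9p+14)/(p+2)^2<4$.*

**Proof.** Fix $K$, and put $r=K^{-1-1/p}$ and $T=\lceil p/r\rceil$. Given $c\in X$, run Algorithm 2 for $h=r,2r,4r,\dots$, ending with the first $h\ge2$. Denote the sets and outputs by $Z_h,\bar x_h,\ell_h$. By Lemmas 5 and 6,

$$\varphi(\bar x_h)\le\min_{Z_h}\ell_h+10^4p(h^2+r^2).$$

The right side is known to the method. Let $c^+$ be the point $\bar x_h$ for which it is smallest, and let $\ell=\max_h\ell_h\le\varphi$. Every $x\in X$ lies in some $Z_h$ with $h^2\le4\|x-c\|^2+r^2$. Hence (3) holds for $\Phi=\varphi$ with $M=4\cdot10^4p$.

By Lemma 2, some $K\le C_0(p/\varepsilon)^{p/(p+2)}$ gives $\varphi(x_K)\le\min_X\varphi+\varepsilon/2$. Repeat the construction with the players exchanged. By the minimax theorem, the resulting pair has gap at most $\varepsilon$.

It remains to count evaluations. There are at most $C_0K\log(p/\varepsilon)$ runs of Algorithm 2, each with $T\le2p/r$ rounds. Since $\delta\ge16pr^2$, formula (6) shows that a round costs at most $C_0r^{-2p/(p+2)}$ evaluations. Also $1/r\le C_0(p/\varepsilon)^{(p+1)/(p+2)}$. The total exponent of $p/\varepsilon$ is therefore

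$$\frac p{p+2}+\frac{p+1}{p+2}\cdot\frac{3p+2}{p+2}=\kappa(p).\qquad\square$$

**Theorem 2.** *Under the hypotheses of Theorem 1, a deterministic method that uses only best responses finds $x\in X$ with $\varphi(x)\le\min_X\varphi+\varepsilon$ after at most $C_0(p/\varepsilon)^3\log(2/\varepsilon)$ calls.*

**Proof.** Run Algorithm 2 with $T=\lceil h^{-2}\rceil$ and $h\le1$, taking $y_0$ and $y_t$ to be best responses at $c$ and $x_t$. The function $\ell$ is used only in the analysis. Minkowski's inequality gives $V^2\le4T$. Since $f(x_t,y_t)=\varphi(x_t)$ and $\ell\le\varphi$, Lemma 5 gives

$$\varphi(\bar x)\le\min_Z\varphi+C_0ph^2 .$$

Let $x^*$ minimize $\varphi$ on $X$. Then $c+\frac h2(x^*-c)\in Z$, so

$$\varphi(\bar x)-\varphi(x^*)\le(1-h/2)\big(\varphi(c)-\varphi(x^*)\big)+C_0ph^2 .$$

To start, obtain one gradient $g$ from a best response at a point of $X$, and let $c$ minimize $\langle g,\cdot\rangle$ on $X$. The function $\varphi$ has a subgradient at $c$ within distance $4$ of $g$, so $\varphi(c)-\varphi(x^*)\le8$. Now take $h=c_0\varepsilon/p$ and repeat the update $c\leftarrow\bar x$ a total of $\lceil(2/h)\log(16/\varepsilon)\rceil$ times. □

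**Corollary 1.** *Let Assumption 1 hold with $E=\ell_\infty^n$, let $0<\varepsilon\le1$, and put $\nu=\max\{2,\log n\}$. Then $C_0\nu^5\varepsilon^{-4}\log(\nu/\varepsilon)$ gradient evaluations suffice for gap $\varepsilon$. Also, $C_0\nu^3\varepsilon^{-3}\log(2/\varepsilon)$ best responses suffice to minimize $\varphi$ to accuracy $\varepsilon$.*

**Proof.** For the uniform probability measure on $n$ points, $\|x\|_\nu\le\|x\|_\infty\le e\|x\|_\nu$. Thus $f/e^2$ satisfies Assumption 1 in $L_\nu$. □

**Remark 1.**

(a) We have $\kappa(p)<p/2$ for all $p\ge6$. For $p$ near $2$, the bound for Algorithm 1 remains the better one. Corollary 1 allows nonlinear $f$ and arbitrary closed convex subsets of the cube for both players, whereas [6] treats bilinear cube–simplex games. The result of [6] also bounds running time, and ours does not.

(b) Several tools are borrowed. Nesting a solver for $y$ inside an accelerated method for $x$ is standard in Hilbert space [14]. Averaging derivatives to carry linear inequalities over to Lipschitz maps appears in [15]. Step 2 is modeled on Burkholder's square-function inequality [16] and on weights that adapt to the movement of the iterates [17]. The main new points are inequality (7) and the cancellation of $\Delta$ in Lemma 5.

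## 4. Worst-Case Examples

In this section we construct problems on which every deterministic method is slow. We allow $2\le p\le\infty$. As in the classical resisting-oracle argument [8,18], each call reveals only one new coordinate.

A linear chain of $N$ coordinates has Lipschitz constant of order $N$ from $\ell_\infty$ to $\ell_1$. We reduce this constant by adding curvature in a way that reveals no further coordinates.

Let $m\ge16$ be a power of two, and let $N=m^2$ or $N=m^3$. For $u\ge0$ and $w\in\mathbb R$, define

$$\eta(u,w)=\frac1m\sum_{k}\frac{(|w|-ku)_+^2}k,\qquad k\in\{N/m,\,2N/m,\,4N/m,\dots,N\}.$$

Let $\alpha(u,w)$ be the largest $k/m$ with $ku<|w|$, or $0$ if there is no such $k$. Put $\rho(u,w)=\min\{1,u/|w|\}$, with $\rho(u,0)=1$.

**Lemma 7.** *The function $\eta$ is convex, continuously differentiable and piecewise quadratic. It satisfies*

$$-\tfrac58|w|\le\eta_u\le0,\qquad\eta_{ww}\le\frac4N,\qquad D^2\eta[(a,b),(a,b)]\ge\alpha a^2-\frac4Nb^2,\tag{12}$$

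*and*

$$\frac1{N/m^2+\alpha}\le m\Big(2\rho+\frac1N\Big).\tag{13}$$

Here and below, second derivatives include only the terms with $ku<|w|$. This gives the derivative of the gradient almost everywhere on any segment.

**Proof.** For $u\ge0$ we have $(|w|-ku)_+^2=(w-ku)_+^2+(-w-ku)_+^2$, which gives the first assertion. There are $1+\log_2m\le5m/16$ values of $k$, and $\sum_k2/(mk)\le4/N$. Together with $(\pm b-ka)^2\ge k^2a^2/2-b^2$, these facts give (12).

If $\rho\ge m/N$, the left side of (13) is at most $m^2/N\le m\rho$. Otherwise $m\alpha\ge\min\{N,1/(2\rho)\}$, and (13) follows again. □

**Example 1.** Let $N=m^2$, $\lambda=(1+8/N)^{-1/2}$ and $\delta_0=e^{-4}/(2N)$. Note that $\lambda^N\ge e^{-4}$. For $u,v\in[0,1]^N$, define

$$w_1=1,\qquad w_{i+1}=\lambda(w_i-u_i-v_i)-\delta_0,$$

$$\Gamma(u,v)=\sum_{i=1}^N\big[w_i(u_i-v_i)-u_i^2+v_i^2-\eta(u_i,w_i)+\eta(v_i,w_i)\big].$$

For $x,y\in\mathbb R^N$, put

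$$F(x,y)=\max_{u\in[0,1]^N}\min_{v\in[0,1]^N}\{\Gamma(u,v)-\langle u,x\rangle+\langle v,y\rangle\}.\tag{14}$$

**Lemma 8.** *The function $F$ has the following properties.*

(i) *It is convex–concave, and its gradient is Lipschitz from $\ell_p$ to $\ell_q$ with constant $C_0(m\log m)^{1-2/p}$.*

(ii) *If $x_i=y_i=0$ for all $i\ge t$, then both partial gradients vanish in the coordinates $i>t$.*

(iii) *If $x_N=y_N=0$ and all coordinates of $z$ are at least $4$, then $F(x,z)-F(z,y)\ge c_0$.*

**Proof.** (i) Perturb $u$ in a direction $a$. Then $w$ changes in the direction $-b$, where $b_1=0$ and $b_{i+1}=\lambda(b_i+a_i)$. Therefore

$$\sum_i(2a_ib_i+a_i^2)=\sum_i(\lambda^{-2}b_{i+1}^2-b_i^2)\ge\frac8N\sum_ib_i^2 .$$

Put $\alpha_i=\alpha(u_i,w_i)$. By (12),

$$-\Gamma_{uu}[a,a]\ge\sum_i\Big(2a_ib_i+2a_i^2+\alpha_ia_i^2-\frac8Nb_i^2\Big)\ge\sum_i(1+\alpha_i)a_i^2 .$$

We claim that $\sum_i\rho(u_i,w_i)\le C_0\log m$. The sequence $\omega_i=\lambda^{1-i}w_i$ decreases by at least $\delta_0$ per step and satisfies $|\omega_i|\le C_0N$. At most two indices have $|\omega_i|<\delta_0$. For the others,

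$$\frac{u_i}{|w_i|}\le\frac{\omega_i-\omega_{i+1}}{|\omega_i|}.$$

Group these indices according to the dyadic interval $[s,2s]$ or $[-2s,-s]$ containing $\omega_i$. Within a group, all decrements except the last sum to at most $s$, so the group contributes at most $2$. There are at most $C_0\log m$ groups, which proves the claim.

By (13), $\sum_i(1+\alpha_i)^{-1}\le C_0m\log m$. Hölder's inequality and $1+\alpha_i\ge1$ now give

$$-\Gamma_{uu}[a,a]\ge\|a\|_q^2/\Lambda,\qquad\Lambda=C_0(m\log m)^{1-2/p}.$$

Since $\Gamma(v,u)=-\Gamma(u,v)$, the same bound holds for $\Gamma_{vv}$. Thus (14) has a unique saddle point $(u,v)$, the function $F$ is convex–concave, and $\nabla F=(-u,v)$.

Take two inputs, and let $dx,dy,du,dv$ denote the differences. Add the two optimality conditions and integrate the derivative of $(-\Gamma_u,\Gamma_v)$ along the segment joining the saddle points. The mixed derivatives cancel, leaving

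$$\Lambda^{-1}(\|du\|_q^2+\|dv\|_q^2)\le-\langle du,dx\rangle-\langle dv,dy\rangle .$$

This proves (i).

(ii) Because $w$ depends only on $u+v$,

$$\frac{\partial\Gamma}{\partial u_i}=w_i-2u_i-\eta_u(u_i,w_i)-P_i,\qquad-\frac{\partial\Gamma}{\partial v_i}=w_i-2v_i-\eta_u(v_i,w_i)+P_i,\tag{15}$$

where

$$P_i=\sum_{j>i}\lambda^{j-i}\big[u_j-v_j-\eta_w(u_j,w_j)+\eta_w(v_j,w_j)\big].$$

At the saddle point, the first expression in (15) is at most $x_i$ if $u_i<1$, and at least $x_i$ if $u_i>0$. The second has the same relation to $y_i$ and $v_i$.

If $u_t,v_t<1$, adding the two inequalities at $t$ and using $\eta_u\le0$ gives $w_t\le u_t+v_t$. If $u_t=1$ or $v_t=1$, the same inequality holds because $w_t\le1$. Hence $w_j<0$ for all $j>t$.

Suppose that the last index $j$ with $u_j+v_j>0$ exceeds $t$. Then $P_j=0$. If $u_j>0$, we get

$$0\le w_j-2u_j-\eta_u(u_j,w_j)\le w_j+\tfrac58|w_j|<0,$$

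a contradiction. The case $v_j>0$ is identical.

(iii) Take $v=0$ and $u=\tau e_N$. Then $w_1,\dots,w_N$ do not depend on $\tau$ and lie in $[e^{-4}/2,1]$. Choose $\tau=w_N/2$. We have $|P_i|\le1$, so the second expression in (15) is at most $3<z_i$. By convexity, $v=0$ minimizes $\Gamma(u,\cdot)+\langle\cdot,z\rangle$. Therefore

$$F(x,z)\ge\Gamma(\tau e_N,0)\ge w_N\tau-\tau^2\ge e^{-8}/16 .$$

The same argument applies to $-F(z,y)=F(y,z)$. □

**Theorem 3.** *Let $2\le p\le\infty$ and $N=m^2$, where $m\ge16$ is a power of two. Let $E=\ell_p^n$ with $n\ge4N^2$, or let $p<\infty$ and $E=\ell_p$ or $L_p[0,1]$. Let $X=Y$ be the unit ball. For every deterministic method that makes fewer than $N$ gradient evaluations, there is an $f$ satisfying Assumption 1 on which its output has*

$$\operatorname{Gap}\ge\frac{c_0}{N^{1/2+1/p}\log N}.$$

**Proof.** Each listed space has a norm-one projection onto an isometric copy of $\ell_p^{4N^2}$. It therefore suffices to treat $4N^2$ points with the uniform probability measure. Split them into blocks $I_1,\dots,I_N$ of size $4N$. For vectors $\chi_i\in[-1,1]^{I_i}$, define

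$$(\mathcal Ux)_i=\frac8{|I_i|}\sum_{j\in I_i}\chi_i(j)x(j).$$

Then $\|\mathcal U:E\to\ell_p^N\|\le8N^{1/p}$. By Lemma 8(i), the function $f(x,y)=F(\mathcal Ux,\mathcal Uy)/L$ satisfies Assumption 1 with $L=C_0N^{1/2+1/p}\log N$.

Pad the run to $N-1$ queries and regard the output as query $N$. After query $t$, choose $\chi_t$ to be an extreme point of the set of vectors in $[-1,1]^{I_t}$ orthogonal to both components of the first $t$ queries. There are at most $2N$ linear constraints, so at least half of the entries of $\chi_t$ are $\pm1$.

With these choices, the coordinates $i\ge t$ of $\mathcal Ux$ and $\mathcal Uy$ vanish at query $t$. By Lemma 8(ii), the answer to that query depends only on $\chi_1,\dots,\chi_t$. All answers are thus consistent with the final $f$.

Let $z$ equal $\operatorname{sign}\chi_i$ on $I_i$. It lies in the unit ball, and $(\mathcal Uz)_i\ge4$ for every $i$. Lemma 8(iii) shows that the output has gap at least $c_0/L$. □

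**Example 2.** Let $N=m^3$. For $u$ in the probability simplex $\Sigma\subset\mathbb R^N$, put

$$w_i=\frac1N+\sum_{j>i}u_j,\qquad H(u)=\sum_{i=1}^N\Big[\frac{w_i+2w_i^2}N+\eta(u_i,w_i)\Big].$$

Then $H$ is convex and $0\le H\le18$. Define

$$F_1(x,y)=\max_{u\in\Sigma}\Big\{-\langle u,x\rangle-H(u)-\frac m2\|u-y\|_2^2\Big\}.$$

**Theorem 4.** *Let $N=m^3$, where $m\ge16$ is a power of two. Let $E=\ell_\infty^n$ with $n\ge4N^2$, and let $X=Y=[-1,1]^n$. For every deterministic method that uses only best responses and makes fewer than $N$ calls, there are an $f$ satisfying Assumption 1 and a choice of best responses for which the output $x$ satisfies*

$$\varphi(x)-\min_X\varphi\ge\frac{c_0}{N^{1/3}\log N}.$$

**Proof.** The function $F_1$ is convex in $x$. It is concave in $y$ because the maximized expression is jointly concave in $(u,y)$. Its gradient is $(-u,m(u-y))$, where $u$ is the maximizer.

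By (12), the second derivative of $H+\frac m2\|\cdot\|_2^2$ in a direction $a$ is at least $\sum_i(m+\alpha_i)a_i^2$, where $\alpha_i=\alpha(u_i,w_i)$. Moreover,

$$\sum_i\rho(u_i,w_i)\le\sum_i\log_2\frac{w_{i-1}}{w_i}=\log_2(N+1).$$

So (13) gives $\sum_i(m+\alpha_i)^{-1}\le C_0m\log m$. Comparing the optimality conditions at two inputs, we obtain

$$\max\Big\{\frac{\|du\|_1^2}{C_0m\log m},\ m\|du\|_2^2\Big\}\le\|du\|_1\|dx\|_\infty+m\|du\|_2\|dy\|_2 .$$

Hence $F_1$ has a $C_0m\log m$-Lipschitz gradient on $\ell_\infty^N\times\ell_2^N$.

Let $r_1,\dots,r_N\in\mathbb R^n$ be the rows of a Hadamard matrix of order $N$, padded with zeros. Put $(\mathcal Vy)_i=\langle r_i,y\rangle/N$. Then $\|\mathcal Vy\|_2\le\|y\|_\infty$. Every $u\in\Sigma$ equals $\mathcal Vy$ for the point $y=\sum u_ir_i$ of $Y$.

With $\mathcal U$ as in Theorem 3, set $f(x,y)=F_1(5\mathcal Ux,\mathcal Vy)/L$, where $L=C_0m\log m$. Assumption 1 holds, and

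$$L\varphi(x)=\max_{u\in\Sigma}\{-5\langle u,\mathcal Ux\rangle-H(u)\}.$$

The oracle selects a maximizer $u$ and returns $y=\sum u_ir_i$, the value $\varphi(x)$, and the gradient $-5\mathcal U^*u/L$.

Suppose that $(\mathcal Ux)_i=0$ for $i\ge t$ and that the last index $j$ in the support of $u$ exceeds $t$. Move mass from $j$ to $t$ at unit rate. The inner product with $\mathcal Ux$ does not change, while $\sum_iw_i/N$ decreases at rate at least $1/N$. The only term of $H$ that can increase is $\eta(u_j,1/N)$, and by (12) its rate is at most $5/(8N)$. This contradicts maximality, so $u$ is supported on the first $t$ coordinates.

We may therefore choose the $\chi_t$ as in Theorem 3. The output satisfies $(\mathcal Ux)_N=0$, so $L\varphi(x)\ge-H(e_N)\ge-18$. The point $z$ from that proof satisfies $L\varphi(z)\le-20$. □

## 5. Conclusions

For smooth convex–concave problems on bounded convex subsets of $L_p$, the exponent of $1/\varepsilon$ in the number of gradient evaluations is less than $4$ for every finite $p\ge2$. On the cube, the dimension enters only through logarithms. Leaving Hilbert space still has a polynomial cost: deterministic methods in high dimension need exponent at least $2p/(p+2)$, which exceeds $1$ for every $p>2$.

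For best responses on the cube, the exponent $3$ is sharp. For gradient evaluations we have not determined the exact exponent. In infinite-dimensional $\ell_p$ and in $L_p[0,1]$ it lies between $2p/(p+2)$ and $\min\{p/2,\kappa(p)\}$. Our upper bounds use the function $f$ through Lemma 4, and we make no claim for general monotone or pseudomonotone operators.
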